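# Optimal Experimental Designs for Last-Mile Delivery with Nearly Cubic Run Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A carrier that does not know the travel costs between its $m$ delivery zones can estimate them by driving trial routes, each of which is a Hamiltonian circuit. Rios and Xu (2024) showed that the full set of circuits is an optimal design for this purpose, and constructed an optimal fraction with $(m-1)!/4$ runs. We show that $m^3(\log m)^{O(1)}$ runs suffice for all large $m$. From this size on, an optimal design exists exactly when the run size is divisible by $\binom{m-1}{2}$, and it can be found in randomized polynomial time. The construction also attains every admissible unit perturbation of the optimal information matrix. For this stronger property, the run size is best possible up to logarithmic factors.

## 1 Introduction

Planning a last-mile delivery route requires the costs of travelling between delivery zones. For a new service, such as a truck that launches drones, these costs may have to be learned from trial routes. Every trial occupies a vehicle and a driver, so the experiment should be both informative and small.

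Rios and Xu (2024) treated this as a problem of optimal design. Adapting the order-of-addition theory of Peng et al. (2019), they proved that the design containing every circuit is optimal for all concave, permutation invariant criteria. Their main construction (Theorem 3 of their paper) turns an optimal design for $m-1$ zones into one for $m$ zones. Starting from six runs for $m=5$, it gives $(m-1)!/4$ runs. For smaller budgets they used heuristic search, as did Zheng and Rios (2024) for a directed model.

Smaller optimal designs follow from work in combinatorics. Kuperberg et al. (2017, Theorem 1.6) proved, nonconstructively, that there are $4$-wise uniform sets of at most $(cm)^{4c}$ permutations, for an unspecified constant $c$. Applying these permutations to one circuit gives an optimal design, possibly with replicates. However, every $4$-wise uniform set has at least $m(m-1)(m-2)(m-3)$ members. Dudeney's round table problem, solved for even $m$ by Kobayashi et al. (1993), concerns much smaller families of circuits, but it balances only adjacent edges.

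In this paper, we construct optimal designs with $m^3(\log m)^{O(1)}$ runs and determine all attainable run sizes from there on. The difficulty is that optimality imposes on the order of $m^4$ independent equations, far more than the number of runs. Each run must therefore help to correct many equations at once.

The proof uses absorption, as developed for designs by Keevash (2014) and Glock et al. (2023). Its elementary integer trades are analogues of those of Graver and Jurkat (1973) and Wilson (1973). One step involves the crossing parity familiar from van Kampen's planarity obstruction; Norine et al. (2017) study the corresponding lattices for oriented edges.

## 2 Problem Formulation

Let $V=\{1,\dots,m\}$. For an undirected Hamiltonian circuit $H$ on $V$, let $x(H)$ be the indicator vector of its edges. The observed cost is
$$y(H)=x(H)^T\beta+\epsilon,$$
where $\beta$ contains the edge costs and the errors are independent with equal variance. A design with $n$ runs has a model matrix $X$ with rows $x(H)^T$, information matrix $X^TX$, and moment matrix $X^TX/n$.

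Put $q=\binom{m-1}{2}$, and define a matrix $S$, indexed by edges, by
$$S(e,f)=\begin{cases}m-2&\text{if }e=f,\\ 1&\text{if }e,f\text{ share one vertex},\\ 2&\text{if }e,f\text{ are disjoint}.\end{cases}$$
Rios and Xu (2024, Corollary 1 and Theorem 2) showed that the full design has moment matrix $S/q$, and that this matrix maximizes every concave, permutation invariant criterion $\phi$ over all design measures.

Call a design *$\phi$-optimal* if it attains the maximum for all such criteria. The Bayesian $D$-criterion $\log|M+rI|$, with $r>0$, is strictly concave in the moment matrix $M$. Hence a design is $\phi$-optimal exactly when
$$X^TX=\lambda S,\qquad n=\lambda q. \tag{1}$$
Here $\lambda$ counts the runs through two given adjacent edges, so it is an integer.

## 3 Proposed Methods

### 3.1 Finding Optimal Designs

The main result is that this divisibility condition is sufficient.

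**Theorem 1.** *There are absolute constants $C$ and $m_0$ with the following property. If $m\ge m_0$ and*
$$m^3(\log m)^C\le n\le (m-5)!,$$
*then a $\phi$-optimal design consisting of $n$ distinct circuits exists if and only if $q$ divides $n$. A randomized algorithm finds one in expected time polynomial in $n$. If replicates are allowed, the upper bound on $n$ can be dropped.*

The construction also reaches nearby matrices. Let $\mathcal E$ be the set of symmetric matrices $E$ with entries in $\{0,\pm1\}$ that are supported on pairs of disjoint edges and satisfy $\sum_dE(ab,cd)=0$ for all distinct $a,b,c$. For such a support, the last condition is necessary for $\lambda S+E$ to be an information matrix, because circuits are $2$-regular.

**Theorem 2.** *(a) For $m$ and $n=\lambda q$ as in Theorem 1, every matrix $\lambda S+E$ with $E\in\mathcal E$ is the information matrix of a design with $n$ distinct circuits.*

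*(b) There is an absolute constant $c>0$ such that, for large $m$, the conclusion of (a) fails whenever $n<cm^3/\log m$.*

### 3.2 Algorithmic Construction of Optimal Designs

The design is assembled from *gadgets*. A gadget consists of two or eight relabelled copies of a random circuit. A *move* exchanges two zones in all runs of a gadget. Algorithm 1 summarizes the construction, and the Appendix specifies each step.

> **Algorithm 1: Generate an Optimal Design**
>
> **Inputs:** The number of zones $m$ and the index $\lambda$.
>
> 1. Draw eight independent parts, each made of gadgets and uniformly random circuits.
> 2. Pair the parts. Within each pair, let each member cancel the other's errors in the edge counts.
> 3. Pair the four resulting designs. Cancel the errors for adjacent edges in the same way.
> 4. Correct one parity in each of the two resulting designs.
> 5. Let each of these two designs cancel the other's errors for disjoint edges.
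>
> **Return** the union of the parts.

The pairing makes each error independent of the gadgets that cancel it. Most of the work is in Step 5, where a gadget may carry on the order of $m$ moves. These moves interact and create a new error. That error is confined to smaller sets of zones, where further gadgets cancel it. After $O(\log m)$ such reductions, gadgets with a single move finish the correction.

## 4 Results

Table 1 compares the available run sizes.

**Table 1.** Run sizes of $\phi$-optimal designs for large $m$.

| Method | Run size | Construction |
|---|---|---|
| Rios and Xu (2024) | $(m-1)!/4$ | Recursive |
| From Kuperberg et al. (2017) | Between $(1-o(1))m^4$ and $(cm)^{4c}$ | Existence only |
| Theorem 1 | $m^3(\log m)^{O(1)}$ | Randomized polynomial time |

The lower bound in Theorem 2(b) concerns the whole family $\lambda S+\mathcal E$. For $\lambda S$ alone, (1) gives only $n\ge q$. If $n=q$, take the edges and one new point as points, and take the circuits and the vertex stars as blocks, adding the new point to each star. The result is a biplane, by the classical correspondence of Hussain (1945). Only finitely many biplanes are known; see Cameron (1999).

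## 5 Conclusion

Exactly optimal route experiments need at most a nearly cubic number of runs, and beyond that size divisibility is the only obstruction. The result is asymptotic. Its constants have not been optimized, and no improvement is claimed for small $m$. It remains open whether special algebraic constructions give $m^{3-\delta}$ runs, for some $\delta>0$ and infinitely many $m$.

## Appendix - Proofs

Throughout, $m$ is large and $P=(\log m)^K$ for a large constant $K$. We write $A\lesssim B$ if $A\le B(\log m)^c$ for an absolute constant $c$ **that does not depend on $K$**. For the finitely many pairs $\alpha<\beta$ used below, $A\lesssim P^\alpha$ therefore implies $A=o(P^\beta)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute. Numbers of objects are rounded up.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $m^{-\omega(1)}$. We use polynomially many such events, and the variables whose expectations we take are polynomially bounded. Redefining a variable on a failure event changes its expectation by $m^{-\omega(1)}$, and we omit these errors.

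For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\|\cdot\|_c$ the largest Euclidean norm of a column. Put $\operatorname{Sym}A=A+A^T$. Besides the Chernoff and Hoeffding bounds, we use three published results.

- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent matrices of polynomial dimensions with $\|Z_i\|\le R$. If $\|\sum\mathbb EZ_iZ_i^T\|$ and $\|\sum\mathbb EZ_i^TZ_i\|$ are at most $\sigma^2$, then w.o.p. $\|\sum(Z_i-\mathbb EZ_i)\|=O(\sigma\log m+R\log^2m)$.
- **Rounding** (Beck and Fiala, 1981). Given reals $\alpha_i$ and vectors with $\|w_i\|_1\le R$, there are integers $k_i$ with $|k_i-\alpha_i|\le1$ and $\|\sum(k_i-\alpha_i)w_i\|_\infty\le2R$. For rational data they can be found in polynomial time.
- **Permutation concentration** (McDiarmid, 2002). Let $Z\ge0$ be a function of a uniform permutation, with median $z$. Suppose a transposition changes $Z$ by $O(1)$, and $Z\ge s$ can always be certified by $O(s)$ entries. Then $\Pr(|Z-z|\ge t)\le4\exp(-\Omega(t^2/(z+t)))$.

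### A.1 Null arrays

A *type* is a list of at most two slot sizes, each equal to $1$ or $2$. A *cell* fills the slots with disjoint vertex sets of those sizes. For example, a cell of type $(2,2)$ is an ordered pair of disjoint edges. A *line* consists of the cells obtained by varying one vertex of a cell. An array on the cells is *null* if all its line sums vanish. Arrays with two slots are also viewed as matrices, with zeros outside the cells.

Let $\tau_{aa'}$ exchange the vertices $a$ and $a'$. Take a cell and give each of its vertices $a$ a partner $a'$, with all these vertices distinct. Applying $\prod_a(1-\tau_{aa'})$ to the indicator of the cell gives a null array, called a *box*.

We identify vertices and edges with unit vectors. For vectors $\nu,\nu'$ on $V$ with disjoint supports, put $\nu\cdot\nu'=\sum_{a,b}\nu(a)\nu'(b)\,ab$. A box of type $(2)$ is thus $(a-a')\cdot(b-b')$.

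**Lemma 3.** *On any sufficiently large vertex set, there is an integer matrix, with columns of $\ell_1$-norm $O(1)$, that maps each null array to the coefficients of an expansion of that array in boxes.*

*Proof.* Use induction on the number of vertices in a cell. For the empty type, the single cell is a box.

Fix six root vertices. For a root $r$ and a slot, the entries with $r$ in that slot form a null array of smaller type on the other vertices. Expand it by induction. Extend each box by inserting $r$ in that slot, with a partner outside the box that is fixed in advance. Subtracting the extended boxes clears these entries and affects no other cell containing $r$. Do this for each slot, delete $r$ from the vertex set, and continue with the next root.

We are left with a null array $T$ that avoids the roots. Give each slot its own three roots $r,r',r''$. In a slot of size one, substitute $a\mapsto a-r$. In a slot of size two, substitute
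$$ab\mapsto ab-ar-br+rr'+rr''-r'r''=(a-r)\cdot(b-r')+(a-r'')\cdot(r'-r).$$
Since $T$ is null, the added terms cancel and $T$ is unchanged. Each cell has become a sum of at most four boxes. Every step is an integer linear map with bounded column $\ell_1$-norms. ∎

For edges $e,f$, let $\chi(e,f)=\#\{(x,y)\in e\times f:x<y\}\bmod2$. For disjoint edges this is symmetric, and equals $1$ exactly when their endpoints interleave. For a symmetric integer array $T$ of type $(2,2)$, put $\chi(T)=\sum_{\{e,f\}}T(e,f)\chi(e,f)\bmod2$.

**Lemma 4.** *If $T$ is a symmetric integer null array of type $(2,2)$ with $\chi(T)=0$, then $T=\operatorname{Sym}T'$ for an integer null array $T'$ with $\|T'-T/2\|_\infty=O(1)$.*

*Proof.* By Lemma 3, an $\mathbb R/\mathbb Z$-valued function on cells that annihilates all boxes annihilates all integer null arrays. It therefore factors through the line sums. As $\mathbb R/\mathbb Z$ is divisible, we obtain:

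$(*)$ Such a function is a sum of functions of the lines through the cell.

We first show that $T$ is an integer combination of arrays $\operatorname{Sym}B$, with $B$ a box. By duality, it suffices to show that $\sum_{\{e,f\}}T(e,f)\theta(e,f)=0$ for every symmetric $\mathbb R/\mathbb Z$-valued $\theta$ that annihilates boxes. Call a function *trivial* if it has the form
$$\sum_{c\in f}\beta(e,c)+\sum_{a\in e}\beta(f,a).$$
Trivial functions annihilate $T$. By $(*)$ and symmetry, after subtracting a trivial function we have
$$\theta(e,f)=\sum_{c\in f}\gamma(e,c)=\sum_{a\in e}\gamma(f,a).$$

Sum this identity over $e$ against a box $\delta$ of type $(2)$. This gives $\gamma(\delta,c)+\gamma(\delta,d)=0$ for distinct $c,d$ outside $\delta$. Hence $\gamma(\delta,c)$ is independent of $c$, and $2\gamma(\delta,c)=0$. By $(*)$ for type $(2,1)$,
$$\gamma(ab,c)=\kappa(a,c)+\kappa(b,c)+\omega(ab).$$
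Since $2\omega$ annihilates boxes, $(*)$ gives $2\omega(ab)=\nu(a)+\nu(b)$. Adding a half of $\nu(x)$ to $\kappa(x,y)$, we obtain
$$\theta(e,f)=\sum_{x\in e,\,y\in f}\kappa(x,y).$$

By symmetry of $\theta$, the function $A(x,y)=\kappa(x,y)-\kappa(y,x)$ sums to zero over $e\times f$. Comparing $e=ab,a'b$ and $f=cd,c'd$ shows that $A$ annihilates boxes of type $(1,1)$. So $A(x,y)=p(x)+p'(y)$. Antisymmetry forces $p+p'$ to be a constant $\eta$ with $2\eta=0$. Then $\kappa_0(x,y)=\kappa(x,y)-p(x)-\eta\mathbf 1_{x<y}$ is symmetric, and
$$\theta(e,f)=\sum_{e\times f}\kappa_0+2\sum_{x\in e}p(x)+\eta\chi(e,f).$$
The middle term takes equal values on disjoint edges, so it is constant and can be absorbed into $\kappa_0$. The first term is trivial, with $\beta(e,c)=\sum_{x\in e,\,x<c}\kappa_0(x,c)$. The last term annihilates $T$ by hypothesis.

Thus $T=\operatorname{Sym}T_1$ for an integer combination $T_1$ of boxes. Now $T_1-T/2=(T_1-T_1^T)/2$ is a real combination of arrays $B-B^T$. Round its coefficients by Beck–Fiala, and subtract the rounded combination from $T_1$ to get $T'$. ∎

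### A.2 Frames

Choose powers of two $\mu\in(m/200,m/100]$ and $\ell_0\in[\log^2m,2\log^2m)$. Each pair $g=\{a,a'\}$ has a fixed orientation and also denotes the vector $a-a'$.

A *frame* $F$ is a list of vertex-disjoint matchings. Their vertices are *marked*. We use frames in four settings, with $\ell=\mu$ in the first three.

- **(A)** The arrays are null of type $(2)$. A frame has matchings $M_1,M_2$ of size $\mu$. Its boxes are $g\cdot h$ for $(g,h)\in M_1\times M_2$.
- **(B)** An array is a family $(T_b)_{b\in V}$, with $T_b$ null of type $(2)$ on $V\setminus\{b\}$. Frames are as in (A). Their boxes are $g\cdot h$, placed in $T_b$ for an unmarked $b$.
- **(C)** The arrays are null of type $(2,2)$. A frame has matchings $M_1,\dots,M_4$ of size $\mu$. Put $\mathcal L=M_1\times M_2$ and $\mathcal R=M_3\times M_4$. Its boxes are $(g\cdot h)(g'\cdot h')^T$ for $(g,h)\in\mathcal L$ and $(g',h')\in\mathcal R$.
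- **(D)** We are given a matching $M$ of size $\mu$, all of whose vertices are also marked, and $U=V\setminus V(M)$. We are also given $N\subseteq M$, whose size $\ell\ge\ell_0$ is a power of two, split into halves $N_1,N_2$. An array is a matrix indexed by $N\times U$. Its $(g,g)$ blocks vanish, and its other blocks are null of type $(1,1)$ on $U$. A frame has disjoint $M_1,M_3\subseteq N$, and matchings $M_2,M_4$ of size $\mu$ in $U$. Its boxes are $(e_g\otimes h)(e_{g'}\otimes h')^T$, indexed as in (C), where $e_g$ is a unit vector in $\mathbb R^N$.

The boxes of one frame have disjoint supports. Let $\partial_FY$ be their combination with coefficients $Y$. In (C) and (D), $Y$ is an $\mathcal L\times\mathcal R$ matrix. Define
$$\|Y\|_{s,\ell}=\max\left\{\frac{\|Y\|_\infty}{s},\ \frac{\|Y\|_c}{\sqrt{s\ell m}},\ \frac{\|Y\|}{m\sqrt{s\ell}}\right\},\qquad \|Y\|_{(\ell)}=\|Y\|_{\ell,\ell}.$$
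A matrix with $O(\ell m)$ rows and columns satisfies
$$\|Y\|_{(\ell)}=O(\|Y\|_\infty). \tag{2}$$
Let $\|\cdot\|_*$ mean $\|\cdot\|_\infty$ in (A) and (B), and $\|\cdot\|_{(\ell)}$ in (C) and (D).

**Lemma 5.** *In each setting there is a random family of frames, of fixed size $\lesssim1$, with the following property. For every fixed integer array $T$ with polynomially bounded entries, w.o.p.*
$$T=\sum_F\partial_FY_F,\qquad Y_F\text{ integer},\qquad\|Y_F\|_*\lesssim\|T\|_*+1.$$
*In (D), every frame has $|M_1|,|M_3|\ge\ell/8$, and $M_3$ lies in $N_1$ or in $N_2$.*

*Proof. A real expansion.* Take $F$ uniformly at random. In (D), let $M_1,M_3$ for now be a uniform bisection of $N$. Every cell lies in a box of $F$ with the same probability $\rho=\Omega(1)$. Given this event, the partners of its vertices are uniformly distributed.

The value of $\partial_F\partial_F^TT$ at that cell is the alternating sum of $T$ over its box. Every term except the cell itself involves a partner. With the other partners fixed, that term ranges uniformly over all but $O(1)$ cells of a line, so its mean is $O(\|T\|_\infty/m)$. Therefore
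$$\|\rho^{-1}\mathbb E\,\partial_F\partial_F^TT-T\|_\infty=O(\|T\|_\infty/m).$$

Draw $k=\log^4m$ independent frames. Put $Y_F=\partial_F^TT/(\rho k)$ and $T_1=T-\sum\partial_FY_F$. In (C) and (D), the maps $\partial_F$ and $\partial_F^T$ multiply on both sides by matrices with $O(1)$ entries $\pm1$ in each row and column. They increase each of our three matrix norms by at most a constant factor. Bernstein's inequality, applied to entries, columns and the whole matrix, and (2) give w.o.p.
$$\|T_1\|_\infty\le\tfrac12\|T\|_\infty,\qquad \|T_1\|_*\le\tfrac12\|T\|_*+O(\|T\|_\infty/m).$$
Repeat with fresh frames for $\log^2m$ rounds. Since $\|T\|_\infty/m\le\|T\|_*$, all coefficient arrays have norm $O(\|T\|_*)$. The final residual has entries $m^{-\omega(1)}$.

*An integer right inverse.* Split the vertex set ($U$ in (D)) into bags of 13 to 25 vertices. Place the bags at the nodes of a binary tree of depth $O(\log m)$. Join two vertices if their bags are equal or adjacent. The resulting graph $G$ has bounded degree.

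Given any box, join each vertex to its partner by a path of length $O(\log m)$ in $G$. Each path needs at most one interior vertex per bag. The paths can therefore be chosen disjoint, and avoiding $b$ in (B). Telescoping along them writes the box as a sum of $O(\log^4m)$ *$G$-boxes*, whose partner pairs are edges of $G$.

Partition the edges of $G$ into $O(1)$ matchings of size at most $\mu$. Label the vertices independently and uniformly from $\{0,\dots,4\}$. For each $M_i$ that is required to have size $\mu$, choose one of these matchings at random and keep its edges with both ends labelled $i$. Then extend each $M_i$ to size $\mu$ using unused vertices with nonzero labels. In (D), bisect $N$ at random as before.

Each $G$-box belongs to this frame with probability $\Omega(1)$, so w.o.p. $\log^2m$ such frames contain all $G$-boxes. Apply Lemma 3, blockwise in (B) and (D), and then telescope. This gives an integer matrix $\Psi$, with column $\ell_1$-norms $\lesssim1$, that expands every array of the setting in the boxes of these frames.

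*Rounding.* Apply Beck–Fiala to the real coefficients $Y_F$, attaching the vector $\Psi B$ to the box $B$. We obtain integer arrays $\hat Y_F$ with $\|\hat Y_F-Y_F\|_\infty\le1$, for which the integer vector $\Psi(T-\sum\partial_F\hat Y_F)$ has entries $\lesssim1$. Together these give an exact expansion, and (2) gives the norm bounds.

Finally, in (D), split each frame in two by intersecting $M_3$ with $N_1$ and with $N_2$. This only restricts the columns of its coefficient matrix. Both intersections have size at least $\ell/8$ w.o.p., and we condition on this event. ∎

### A.3 Gadgets

Two marked vertices are *close* in a circuit if their distance along it is $1$ or $2$. Call $(g,h)$ in $M_1\times M_2$ or $M_3\times M_4$ a *link* if:

- exactly one close pair meets $g\cup h$; and
- this pair joins $g$ to $h$, at distance $2$ in (B) and at distance $1$ otherwise.

In (B), the vertex between the two is unmarked and is called the *centre*. In (C) and (D), links in $\mathcal L$ are *left* links and links in $\mathcal R$ are *right* links. Distinct links are disjoint. The group $\Gamma_F$ generated by the transpositions $\tau_g$ of the pairs of $F$ preserves the set of links.

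**Lemma 6.** *There is an absolute $c_0>0$ such that, for each frame from Lemma 5, a uniform circuit w.o.p. has at least $c_0\ell$ links. In (C) and (D), this holds on each side.*

*Proof.* A given $(g,h)$ is joined at the required distance with probability $\Omega(1/m)$. At most $0.08m$ vertices are marked, so the remaining requirements hold with conditional probability $\Omega(1)$. The expected number of links is therefore $\Omega(\ell)$. A transposition changes this number by $O(1)$, and a link is certified by $O(1)$ positions. Permutation concentration gives failure probability $e^{-\Omega(\ell)}$, and $\ell\ge\log^2m$. ∎

To form a **gadget**, draw $H$ uniformly from the circuits satisfying Lemma 6, and select a prescribed number of its links uniformly at random. We select one link in (A) and $\sqrt m$ links in (B). In (C) and (D), we select $s$ left links and $t$ right links, where $1\le s,t\le c_0\ell$.

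Let $\pi_i$ be the product of the transpositions of the selected pairs in $M_i$. The runs of the gadget are the images of $H$ under the products of an even number of distinct $\pi_i$. There are two runs in (A) and (B), and eight in (C) and (D).

A **move** at a selected link $(g,h)$ applies $\tau_g$ to $H$, and hence to all the runs. In (C) and (D), we move only at right links.

The definition gives three properties.

- **(G1)** Given its $\Gamma_F$-orbit and the selection, $H$ is uniform on that orbit. Each initial run is thus within total variation distance $m^{-\omega(1)}$ of a uniform circuit.
- **(G2)** The distribution is invariant under permuting the pairs within any $M_i$, and under permuting the unmarked vertices.
- **(G3)** Any $k=O(\log^2m)$ given edges lie in $H$ with probability $O(1/m)^k$. Given $H$, if $s$ links are selected on one side, they include $k$ given links with probability at most $(s/(c_0\ell))^k$.

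For a selected pair $g=\{a,a'\}$, let $\nu_g$ be the indicator of the neighbours of $a$ minus that of the neighbours of $a'$. Then $x(H)-x(\tau_gH)=g\cdot\nu_g$. For a selected link $(g,h)$ in (C) or (D), we can write uniquely
$$\nu_g=\zeta_g(h/2+r_g),\qquad\zeta_g=\pm1,\qquad\tau_hr_g=r_g.$$
The map $\tau_g$ reverses only $\zeta_g$, while $\tau_g\tau_h$ reverses only $r_g$. By (G1), all these signs are independent and uniform, given the orbit and the selection.

Record the signs $\zeta_g$ in vectors $u\in\{0,\pm1\}^{\mathcal L}$ and $v\in\{0,\pm1\}^{\mathcal R}$, with zeros at unselected indices. Put
$$y_\pm=\sum_{(g,h)\text{ selected right}}\zeta_g\,e_g\otimes(h/2\pm r_g).$$
Each $y_\pm$ has $4t$ nonzero entries, all $\pm1$. A superscript $0$ denotes the value before any moves.

Let $\Theta$ map $e_g\otimes b$ to $g\cdot b$. For an array $J$ as in (D) and a coefficient matrix $Y$, put
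$$[J]=\Theta J\Theta^T,\qquad [Y]_F=\sum Y\big((g,h),(g',h')\big)(g\cdot h)(g'\cdot h')^T.$$
Thus $[Y]_F=\partial_FY$ in (C), and $[Y]_F=[\partial_FY]$ in (D). The *path counts at $b$* are the entries $X^TX(ab,bc)$, viewed as an array on the edges $ac$.

**Lemma 7.** *In (A), a move changes the edge counts by $\pm g\cdot h$. In (B), it preserves the edge counts and changes the path counts only by $\pm g\cdot h$ at its centre, regardless of moves at other links. In both cases the sign is uniform, given the orbit and the selection.*

*In (C) and (D), changing $v^0$ to $v$ changes $X^TX$ by*
$$\operatorname{Sym}\Big(\big[\tfrac12u(v-v^0)^T\big]_F+[J]\Big),\qquad J=\tfrac12\sum_\pm\big(y_\pm y_\pm^T-y^0_\pm y_\pm^{0T}\big). \tag{3}$$
*Here $J$ is an integer array as in (D), supported on the pairs in $M_3$; in (C) we take $M=N=M_3$. If $t=1$, then $J=0$.*

*Proof.* In (A), the change is $-(1-\tau_g)(1-\tau_h)x(H)$. Only the edge joining $g$ to $h$ contributes. In the other settings we use
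$$xx^T+x'x'^T=\tfrac12(x+x')(x+x')^T+\tfrac12(x-x')(x-x')^T.$$

In (B), no edge of $H$ joins two selected pairs. Hence the sum of the two runs is unaffected by moves, and their difference is $\sum(g\cdot\nu_g+h\cdot\nu_h)$ over the selected links. A move negates $g\cdot\nu_g$. The terms have vertex-disjoint supports, except that the two terms of a link share its centre. This gives the stated change. In both (A) and (B), $\tau_g$ reverses the sign, which is therefore uniform by (G1).

In (C) and (D), pair each run $(\pi_1\pi_2)^\alpha(\pi_3\pi_4)^\beta H$ with its image under $\pi_1\pi_3$. Their sum is again unaffected by moves. Their difference is $A_\alpha+B_\beta$, where
$$A_\alpha=\sum_{\text{left}}\zeta_g\,g\cdot\big(h/2+(-1)^\alpha r_g\big),\qquad B_0=\Theta y_+,\qquad B_1=\Theta y_-.$$
The part of $X^TX$ that depends on $v$ is therefore
$$\tfrac12\operatorname{Sym}\big((A_0+A_1)(B_0+B_1)^T\big)+B_0B_0^T+B_1B_1^T,$$
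which gives (3). The diagonal blocks of $J$ cancel. Its other blocks are integer combinations of outer products of zero-sum integer vectors with disjoint supports in $U$, so they are null. ∎

### A.4 Correcting pairs of disjoint edges

**Lemma 8.** *Let $F$ be a frame from Lemma 5 in (C) or (D). There is a collection of $\lesssim P\ell m^2$ independent gadgets on $F$ with the following property. For every fixed integer $Y$ with $\|Y\|_{(\ell)}\le P^{3/4}$, w.o.p. some moves change $X^TX$ by*
$$\operatorname{Sym}([Y]_F+[J]),\qquad\|J\|_{(\ell)}\lesssim P^{2/3},$$
*where $J$ is an integer array as in (D), supported on $M_3$. If $\ell=\ell_0$, then $J=0$.*

*Proof.* By (3), we must make $\sum\frac12u(v-v^0)^T=Y$ while controlling the sum of the matrices $J$.

If $\ell=\ell_0$, use $P\ell^3m^2\lesssim P\ell m^2$ gadgets with $s=t=1$. W.o.p. each $(i,j)\in\mathcal L\times\mathcal R$ occurs $\asymp P\ell$ times with each sign of $u_iv_j^0$. A move changes that one entry by $\pm1$, and $\|Y\|_\infty\le P^{3/4}\ell$. This settles the case.

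Otherwise put $t=\lfloor c_0\ell\rfloor$, and let $\Phi$ have columns $e_g\otimes h$ for $(g,h)\in\mathcal R$. Our choices of $v$ will not depend on the signs of the $r_g$. Consequently, if $Z_0$ is the off-diagonal part of $\mathbb Evv^T$, one gadget satisfies
$$\mathbb EJ=\tfrac14\Phi Z_0\Phi^T,\qquad\big\|\mathbb Ey_\pm y_\pm^T-\tfrac14\Phi Z_0\Phi^T\big\|=O(1/m). \tag{4}$$
Indeed, the second difference is block diagonal, and its absolute row sums are $O(1/m)$ by (G3). The same estimate holds for $y^0_\pm$ with $Z_0=0$. Also by (G3), two given coordinates in different blocks both lie in the support of $y_\pm$ with probability $O(m^{-2})$.

Call $(g,h),(g',h')\in\mathcal R$ *disjoint* if $g\ne g'$ and $h\ne h'$. Let $Z^\circ$ retain only the entries of a matrix $Z$ at disjoint indices. Inclusion–exclusion over diagonal blocks gives $\|Z^\circ\|\le4\|Z\|$.

*Reducing the target.* Let $s$ decrease through the powers of two in $[1,t]$. At each step, $Y$ denotes the part of the target not yet realized. We maintain
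$$\varepsilon:=\|Y\|_{s,\ell}/P=O(P^{-1/4}),$$
which holds initially because $s\asymp\ell$. Use $k=P\ell m^2$ fresh gadgets with parameters $s,t$. In each, put
$$p=\kappa Y^Tu,\qquad\kappa=\frac{2|\mathcal L||\mathcal R|}{kst}\asymp\frac1{Ps}.$$

We check that $\|p\|_\infty\le1$ w.o.p. By (G3), any $d=O(\log^2m)$ distinct left indices are all selected with probability $O(s/(\ell m))^d$. Expand the following power, separating new indices from repeated ones:
$$\mathbb E\Big(\sum_{i\text{ selected}}Y_{ij}^2\Big)^d\le\Big(O\big(\tfrac{s}{\ell m}\big)\|Y\|_c^2+d\|Y\|_\infty^2\Big)^d.$$
With $d=\log^2m$, Markov's inequality shows that the sum is $\lesssim(\varepsilon Ps)^2$ w.o.p. Hoeffding's inequality for the signs of $u$ then gives $|p_j|\lesssim\varepsilon$, as required. On the failure event, make no moves in that gadget.

Choose the new signs $v_j$ at the selected right links independently, with means $p_j$. By (G1) and (G2),
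$$\mathbb E\,\tfrac12u(v-v^0)^T=Y/k,\qquad Z_0=\rho'Z^\circ,\qquad Z=\frac{\kappa^2s}{|\mathcal L|}Y^TY.$$
Here $\rho'=O(m^{-2})$ is the probability of selecting two given disjoint right indices. The definition of $\varepsilon$ gives
$$\|Z\|_\infty=O(\varepsilon^2),\qquad\|Z\|_c=O(\varepsilon^2\sqrt m),\qquad\|Z\|=O(\varepsilon^2m). \tag{5}$$

In particular $\|\mathbb Evv^T\|=O(1/m)$, while $\mathbb Euu^T=(s/|\mathcal L|)I$. Both Bernstein variances of $uv^T$ are therefore $O(s/m)$, and the same holds for $uv^{0T}$. A given entry is nonzero with probability $O(s/(\ell m^2))$. Hence the new target $Y'=Y-\sum\frac12u(v-v^0)^T$ satisfies w.o.p.
$$\|Y'\|_\infty\lesssim\sqrt{Ps},\qquad\|Y'\|\lesssim\sqrt{Ps\ell m}. \tag{6}$$
Thus $\|Y'\|_{s/2,\ell}\lesssim\sqrt P$, and the invariant is maintained.

By (4) and (5), the sum of the $J$ in this step has an expectation of $(\ell)$-norm $O(P\varepsilon^2)=O(\sqrt P)$. For $y=y_\pm$ or $y^0_\pm$, we have $(yy^T)^2=4t\,yy^T$, whose expectation has norm $O(\ell/m)$. Bernstein's inequality bounds the deviation of $\sum J$ by $\lesssim\ell\sqrt{Pm}$ in spectral norm and by $\lesssim\sqrt{P\ell}$ entrywise. So this step contributes $\lesssim\sqrt P$ to $\|J\|_{(\ell)}$.

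*Finishing exactly.* After the step $s=1$, (6) gives $\|Y\|_\infty\lesssim\sqrt P$ and $\|Y\|^2\lesssim P\ell m$. Put $P_1=P^{2/3}$, and use $P_1\ell m^2$ fresh gadgets with $s=1$. Condition on their left indices, and group them by that index $i$. W.o.p. each group has $\asymp P_1m$ members. By (G2), this conditioning does not change the law of the right links or of $y^0_\pm$.

W.o.p. the number $n_{ij}$ of gadgets in group $i$ that select $j$ is $\asymp P_1$ for every $j$. Make no moves in a group for which this fails. Among these $n_{ij}$ gadgets, w.o.p. at least a third have each value of $u_iv_j^0$. Choose uniformly $|Y_{ij}|$ of those with $u_iv_j^0=-\operatorname{sign}Y_{ij}$, and move them at $j$. This realizes $Y$ exactly.

Given the selections and the left signs, the new values $u_iv_j$ are independent for different $j$. For each $j$, they are exchangeable among the $n_{ij}$ gadgets, with mean $2Y_{ij}/n_{ij}$. Let $n_{ijj'}$ count the gadgets in the group that select both $j$ and $j'$. For disjoint $j,j'$, it follows that
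$$\mathbb E\sum_{\text{group }i}v_jv_{j'}=d_iY_{ij}Y_{ij'},\qquad d_i=4\,\mathbb E\frac{n_{ijj'}}{n_{ij}n_{ij'}}=O\Big(\frac1{P_1m}\Big).$$
The last expectation is restricted to the event that all $n_{ij}\asymp P_1$. By (G2), $d_i$ does not depend on $j,j'$. Now (4) gives
$$\Big\|\mathbb E\sum J\Big\|=O\big(\|Y^T\operatorname{diag}(d_i)Y\|\big)\lesssim P^{1/3}\ell.$$

For each of the four choices $y=y_\pm,y^0_\pm$, the matrices $G_i=\sum_{\text{group }i}yy^T$ are independent and positive semidefinite. W.o.p. each coordinate occurs in $O(P_1)$ of the vectors in a group, so absolute row sums give $\|G_i\|=O(P_1\ell)$. Set $G_i=0$ if this fails. Then $G_i^2\preceq O(P_1\ell)G_i$, while $\|\sum\mathbb EG_i\|\lesssim P_1\ell m$ by (4). Bernstein's inequality yields $\|\sum J\|\lesssim P_1\ell\sqrt m$.

Finally, w.o.p. only $O(P_1\ell)$ gadgets can contribute to any one entry of $\sum J$. Hence $\|\sum J\|_{(\ell)}\lesssim P_1$. Adding the $O(\log m)$ steps completes the proof. ∎

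**Lemma 9.** *There is a random family of frames, carrying a fixed number $\lesssim Pm^3$ of gadgets, with the following property. Let $T$ be a fixed symmetric integer null array of type $(2,2)$ with $\chi(T)=0$ and $\|T\|_{(\mu)}\le P^{0.7}$. Then w.o.p. some moves change $X^TX$ by exactly $T$. Given the frames, the gadgets are independent.*

*Proof.* Draw the frames of Lemma 5 for (C). For each of them, put $M=M_3$ and bisect $M$ repeatedly, down to size $\ell_0$. For every set $N$ in this binary tree, including $M$, draw fresh frames for (D). Equip every frame with the gadgets of Lemma 8. Each tree has $\mu/\ell$ sets of size $\ell$, so the total number of gadgets is $\lesssim Pm^3$.

Write $T=\operatorname{Sym}T'$ by Lemma 4. By (2) and Lemma 5, $T'$ has an integer expansion whose coefficient matrices have norm at most $P^{3/4}$. Realize them by Lemma 8. This leaves an excess $\operatorname{Sym}[J]$ at the root of each tree, with $\|J\|_{(\mu)}\lesssim P^{2/3}$.

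Suppose the excess at a set $N$ of size $\ell$ has $\|J\|_{(\ell)}\le P^{0.7}$. Given $M$ and $N$, the frames and gadgets of $N$ are independent of $J$. Expand $-J$ by Lemma 5, and realize the coefficients by Lemma 8. If $\ell=\ell_0$, nothing remains. Otherwise the new excess lies on $N_1$ and $N_2$. On each half it is a sum of $\lesssim1$ arrays, so its $(\ell/2)$-norm is $\lesssim P^{2/3}$, and hence at most $P^{0.7}$.

The bound in the conclusion of Lemma 8 is the same at every level, so logarithmic losses do not accumulate. Induction down the trees removes all the excess. ∎

### A.5 Proofs of the theorems

**Proof of Theorems 1 and 2(a).** Necessity follows from (1). Fix $E\in\mathcal E$, taking $E=0$ for Theorem 1. We follow Algorithm 1.

*Step 1.* A part contains the following, drawn independently:

- the frames of Lemma 5 for (A) and (B), with $P^{2/3}m^3$ gadgets on each;
- the frames and gadgets of Lemma 9;
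- six parity runs, described in Step 4.

These have at most $\lambda_0q$ runs in total, for an integer $\lambda_0\lesssim Pm$. Suppose first that $8\lambda_0\le\lambda\le16\lambda_0$. Write $\lambda=\lambda_1+\dots+\lambda_8$ with integers $\lambda_i\in[\lambda_0,2\lambda_0]$. Draw eight independent parts, and pad the $i$th to $\lambda_iq$ runs with independent uniform circuits.

The *error* of a union of parts with $\lambda'q$ runs is $\lambda'S-X^TX$. By (G1) and Bernstein's inequality, w.o.p. its initial diagonal entries are $\lesssim\sqrt P\,m$, and its other entries are $\lesssim\sqrt{Pm}$.

We also need bounds on the side effects of moves in (A) and (B). Consider a gadget with $k$ selected links, where $k=1$ or $\sqrt m$. All its runs stay in $\Gamma_FH$, and every changed edge meets a selected pair. By (G3), the gadget can affect a given edge with probability $O(k/m^2)$, and a given pair of distinct edges with probability $O(k/m^3)$. Thus w.o.p., whatever moves are made in that setting,
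$$\text{each edge is changed in }\lesssim P^{2/3}km\text{ runs, and each pair count changes by }\lesssim P^{2/3}k. \tag{7}$$

*Step 2.* The diagonal error of a part is null of type $(2)$, because circuits are $2$-regular. It is independent of the part paired with it. By Lemma 5, it has integer coefficients $\lesssim\sqrt P\,m$ in the (A)-frames of that other part.

By Lemma 7 and (G2), w.o.p. each box of these frames is available as a move $\asymp P^{2/3}m$ times with each sign. Each part can therefore cancel the other's initial diagonal error. We obtain four independent designs with exact edge counts.

*Step 3.* For fixed $a,b$, the path counts $X^TX(ab,bc)$ sum over $c$ to the count of $ab$. Hence the errors in the path counts now form an array as in (B). By (7) with $k=1$, its entries are $\lesssim\sqrt{Pm}$.

Expand it in the (B)-frames of one part of the paired design. W.o.p. each of their boxes is available $\asymp P^{2/3}\sqrt m$ times with each sign. Cancelling in both directions gives two independent designs with exact edge and path counts.

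The error $T$ of either design is supported on pairs of disjoint edges. It is null by $2$-regularity. We claim that
$$\|T\|_{(\mu)}\lesssim P^{2/3}. \tag{8}$$
By (7), $\|T\|_\infty\lesssim P^{2/3}\sqrt m$, so $\|T\|_c\lesssim P^{2/3}m^{3/2}$. It remains to bound $\|T\|$.

Let $\Sigma$ be the covariance matrix of $x(H)$ for a uniform circuit. Its entries are $O(m^{-1})$, $O(m^{-2})$ and $O(m^{-3})$ for equal, adjacent and disjoint edges, respectively. Hence $\|\Sigma\|=O(1/m)$. Let the design have $n'$ runs, and let $W$ be its initial model matrix with $2/(m-1)$ subtracted from every entry. Each row has squared norm at most $m$. Bernstein's inequality, applied gadget by gadget, gives
$$\|W^TW-n'\Sigma\|\lesssim\sqrt P\,m^{3/2},$$
where the parity runs contribute only $O(m)$. The same argument shows that the submatrix $W_1$ of runs in (A) and (B) satisfies $\|W_1\|^2\lesssim P^{2/3}m^2$.

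Let $\Delta$ be the change made to $W_1$ in Steps 2 and 3. Its absolute row sums are $O(\sqrt m)$, and by (7) its absolute column sums are $\lesssim P^{2/3}m^{3/2}$. Thus $\|\Delta\|^2\lesssim P^{2/3}m^2$. Because the edge counts are exact,
$$-T=W^TW-n'\Sigma+\operatorname{Sym}(W_1^T\Delta)+\Delta^T\Delta.$$
This gives $\|T\|\lesssim P^{2/3}m^2$ and proves (8). Add $E$ to the error of one of the two designs. By (2), the bound (8) still holds.

*Step 4.* Fix distinct vertices $a,a',c,c',b$, and consider the three pairings
$$(g,h)=(a-a',\,c-c'),\qquad(a-c,\,c'-a'),\qquad(a-c',\,a'-c).$$
Their products $g\cdot h$ sum to zero. For each pairing, mark only $a,a',c,c'$. Draw $H$ uniformly subject to $(g,h)$ being a link as in (B), with centre $b$ adjacent to the positive vertices of $g$ and $h$. The parity runs are the three pairs $H,\tau_g\tau_hH$.

As in Lemma 7, moving one pair changes $X^TX$ by
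$$-\operatorname{Sym}\big((g\cdot\nu_g)(h\cdot\nu_h)^T\big),$$
and changes the path counts at $b$ by $-g\cdot h$. The three moves together therefore preserve all edge and path counts.

Both $g\cdot\nu_g$ and $h\cdot\nu_h$ are null. So the sum of $\chi(e,f)$ over all pairs from their two supports is even. The intersecting pairs are $(xb,yb)$ with $x\in g$ and $y\in h$, and they contribute $\chi(g,h)$ modulo $2$. The disjoint pairs therefore contribute $\chi(g,h)$ as well.

Exactly one of the three pairings interleaves. Hence the three moves together reverse $\chi(T)$, while changing $O(1)$ entries of $T$ by $O(1)$. Use them where necessary to make $\chi(T)=0$ in both designs.

*Step 5.* Each of the two errors now satisfies the hypotheses of Lemma 9. It is independent of the other design, whose gadgets from Lemma 9 are still untouched. Let each design realize the other's error. Their union has information matrix exactly $\lambda S+E$.

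*Distinct runs.* Every element of $\Gamma_F$ fixes at least three vertices, and a symmetry of a circuit that fixes three vertices is the identity. The runs within a gadget, or within a parity pair, are therefore always distinct.

Given the frames, the underlying circuits of the gadgets, parity pairs and padding runs are independent. Each has point probabilities at most $m^{O(1)}/(m-1)!$. Every run stays in an orbit of size at most $2^m$. The probability that any two of these orbits meet is at most $m^{O(1)}4^m/(m-1)!$. Thus w.o.p. all runs are distinct.

*Larger run sizes.* With $K$ now fixed, choose $C$ so that $16\lambda_0q\le m^3(\log m)^C$. Every integer $\lambda\ge8\lambda_0$ is a sum of integers in $[8\lambda_0,16\lambda_0]$. Construct a design for each summand, using $E$ only in the first.

Relabel each later design uniformly at random, which preserves its information matrix. If $n\le(m-5)!$, it meets the preceding designs with probability at most
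$$\frac{2n\,m^3(\log m)^C}{(m-1)!}=o(1).$$
The designs can therefore be made disjoint. This is unnecessary if replicates are allowed.

*Running time.* The integer combination in Lemma 4 is a solution of a linear system of polynomial size, and can be found in polynomial time (Kannan and Bachem, 1979). All other steps use sampling, rational linear algebra and Beck–Fiala rounding. The output can be checked directly, and the construction repeated if it fails. The expected time is polynomial in $n$. ∎

**Proof of Theorem 2(b).** Take four vertex-disjoint matchings of size $\lfloor m/8\rfloor$. They define $\lfloor m/8\rfloor^4$ boxes $B$ of type $(2,2)$, and the arrays $\operatorname{Sym}B$ have disjoint supports. Every combination of these arrays with coefficients in $\{0,\pm1\}$ lies in $\mathcal E$.

There are at most $(m!)^n$ designs with $n$ runs. If all the matrices $\lambda S+E$ occur, then
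$$3^{\lfloor m/8\rfloor^4}\le(m!)^n,$$
and hence $n=\Omega(m^3/\log m)$. ∎
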